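# NEAR-OPTIMAL MODAL PREDICTION AND STRUCTURE IDENTIFICATION IN POLYNOMIAL TIME FOR INDEPENDENT INPUTS AND BOUNDED GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal additive model describes the most likely response as a sum of functions of disjoint groups of variables. Fitting it means maximizing a nonconcave risk over exponentially many partitions. We show that the optimal value can be approached in polynomial time when the $d$ inputs are independent and the unknown groups have size at most $k$. From i.i.d. samples, with no assumption on the noise, our algorithm returns a predictor whose kernel modal score is within $\epsilon$ of that of the best group additive function bounded by $B$. The predictor need not be additive. For fixed $k$ and $\epsilon$, the time is polynomial in $d$, in the ratio of $B$ to the bandwidth, and in the alphabet size or Lipschitz constant. Suppose in addition that the model is well specified, with Lipschitz noise densities, a fixed margin at the global mode and a fixed gap between structures. Then the intrinsic group structure is recovered exactly in polynomial time, even under multimodal and heteroscedastic noise. Our exponent is polynomial in $k/\epsilon$, and a reduction from noisy sparse parity gives evidence that it must grow at least like $k/\epsilon^2$.

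*2020 Mathematics Subject Classification.* Primary: 68Q32; Secondary: 62G08, 62G35.

*Key words and phrases.* Modal regression, additive model, structure identification, agnostic learning, list decoding.

## 1. Introduction

Modal regression estimates the most likely value of a response. It remains meaningful when the noise is skewed, has no moments, or puts most of its mass far from the main trend. Feng, Fan and Suykens [9] cast it as empirical risk maximization, and additive versions followed [5, 22]. Gong, Xu and Chen [11] combined it with the group additive structures of Pan and Zhu [19]. Their aim was a method that is flexible, robust and efficient, and that finds out from the data which variables interact.

Efficiency is the part of this aim that lacks a proof. The consistency statements in [11] concern an exact maximizer. The proposed algorithm combines half-quadratic iterations with a stepwise search over partitions, and neither is known to reach that maximizer. Dimension is the obstacle. A sum of $d$ components of unit size fluctuates on the scale $\sqrt d$, while the kernel sees only residuals on the scale of the bandwidth. The components cannot be fitted separately, because averaging over the other variables does not preserve modes.

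Known efficient methods cover other regimes. Polynomial regression under product designs [13, 3] needs a degree that grows with the ratio of signal to bandwidth, hence with $d$. Regression with Massart noise [8] needs most responses to be clean; see [7] for rates and computational barriers under response contamination. List-decodable linear regression [14, 20] tolerates a majority of outliers, even in the inputs. It requires anti-concentration, which fails for general additive functions, already on the Boolean cube. The algorithms for mixtures of regressions in [6, 23] use a Gaussian design and a linear model for every component. Bogdanov and Wang [4] learn partitions into $p$ groups of any size, but they query the function at chosen points and lose a factor $O(pd^2)$ in Hamming error.

We prove three results.

- For independent inputs and groups of bounded size, the best modal score over all partitions and all bounded components is matched up to any fixed $\epsilon$, in polynomial time and from i.i.d. samples (Theorem 4.1). The noise is arbitrary, and the predictor need not be additive. We know of no earlier guarantee of this kind even for linear functions on the Boolean cube.
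- In a well-specified model with Lipschitz noise densities, a fixed modal margin and a fixed structural gap, the intrinsic structure is then found exactly in polynomial time (Theorem 4.2).
- The exponent must grow with $k/\epsilon^2$, unless noisy sparse parities can be learned much faster than is known (Theorem 4.3).

The method follows $e^{i\omega g}$, for the unknown optimum $g$, from low to high frequency $\omega$. Its main ingredient is a decoder whose final error does not depend on its initial error, so that errors do not accumulate. The data may be uninformative at many frequencies. The informative ones have positive Schnirelmann density, so every frequency is a sum of boundedly many of them.

Several ideas are borrowed. Working across frequencies comes from phase estimation [15], and gradual reduction of scale is used in [6, 23]. Keeping a short list of candidates goes back to [10]. Low-degree expansion around a nearby product function is used for quantum states in [2]. We also use exhaustive sampling [1], matching pursuit [16], and the passage from indistinguishability to prediction in [12].

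Section 2 fixes notation, and Section 3 presents the decoding tools. Section 4 states the theorems, Section 5 gives the algorithm, and Section 6 gives an example. Section 7 concludes. The longer proofs are in the appendix.

## 2. Preliminaries

### 2.1. Modal regression

We observe independent copies of $(X,Y)$, with $X=(X_1,\dots,X_d)$ and $Y\in\mathbb R$. When conditional densities exist, the modal risk is $\mathcal R(f)=\mathbb E\,p_{Y|X}(f(X)\mid X)$, and larger values are better. For a kernel $\phi$ and a bandwidth $\sigma$, define the *modal score*
$$\mathcal S(f)=\mathbb E\,\phi\Big(\frac{Y-f(X)}{\sigma}\Big).$$
The smoothed risk of [9, 11] is $\mathcal R^\sigma=\mathcal S/\sigma$.

### 2.2. Group additive structures

A function admits a partition $G$ of $[d]=\{1,\dots,d\}$ if it has the form $\sum_{u\in G}g_u(x_u)$. The finest partition that it admits is its *intrinsic structure* [19]. Let $\mathcal F_{k,B}$ be the set of functions bounded by $B$ that admit some partition with groups of size at most $k$.

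### 2.3. Orthogonal decomposition

In Sections 3 and 5, $X$ is uniform on $[q]^d$ with $q\ge2$. Appendix E reduces general product designs to this case. Write $\langle F,F'\rangle=\mathbb E F\overline{F'}$, with norm $\|\cdot\|$, and let $E_u$ average over the coordinates in $u$. The Efron–Stein decomposition $F=\sum_{T\subset[d]}F_T$ is orthogonal [18, Chapter 8], and
$$\|(1-E_u)F\|^2=\sum_{T\cap u\neq\emptyset}\|F_T\|^2. \tag{1}$$
The projection onto degree at most $D$ is $\Pi_DF=\sum_{|T|\le D}F_T$. Its range is spanned by at most $(dq+1)^D$ characters of $\mathbb Z_q^d$.

For independent inputs $x,x'$, let $x^u$ be $x$ with $x_u$ replaced by $x'_u$. Put $\Delta_uF=F(x)-F(x^u)$. We write $j$ for $\{j\}$.

We count arithmetic operations on real numbers. Fourier coefficients of $\phi$ and singular vectors of explicit matrices are treated as exact; inverse polynomial accuracy would suffice. Constants may depend on $\phi$.

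## 3. Phase products for structure identification

**Definition 3.1.** A *phase product* is a function $\theta=\prod_{u\in G}\theta_u(x_u)$, where $|\theta_u|=1$ and the groups of $G$ have size at most $k$. It is stored as a partition with one table per group. Let $\mathcal P$ be the set of phase products, and put
$$\partial_j\theta(x,x_j')=\theta(x)\overline{\theta(x^j)},\qquad \operatorname{dist}^2(\theta,\psi)=\sum_{j=1}^d\|\partial_j\theta-\partial_j\psi\|^2 .$$

If $g\in\mathcal F_{k,B}$, then $e^{i\omega g}\in\mathcal P$ for every real $\omega$. The first proposition relates distance to degree in both directions. Its second part is an analogue of the Kolmogorov–Rogozin inequality.

**Proposition 1.** *Let $\theta,\psi\in\mathcal P$, $\zeta=\theta\bar\psi$ and $D\ge2$.*

*(i) $\|\zeta-\Pi_D\zeta\|^2\le \operatorname{dist}^2(\theta,\psi)/(2D)$.*

*(ii) If $\|\Pi_D\zeta\|\ge\beta>0$, then $\operatorname{dist}^2(\theta,\psi)\le16k^2D\ln(2/\beta)$.*

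The second turns estimates of the ratios $\partial_j\theta$, which may be mutually inconsistent, into a phase product.

**Proposition 2.** *Let $A_j(x,x_j')$, $j\in[d]$, be given functions of modulus one, each involving at most $s$ coordinates of $x$. A randomized procedure* ROUND *returns $\psi\in\mathcal P$ in time $\operatorname{poly}(d)\,q^{O(s+k)}$ such that, for every $\theta\in\mathcal P$,*
$$\mathbb E\operatorname{dist}^2(\theta,\psi)\le40k^3\sum_j\|A_j-\partial_j\theta\|^2 .$$

The third is the central step.

**Proposition 3.** *Let $\psi\in\mathcal P$, $\beta\in(0,1)$ and $D\ge2$ be given, together with a function $U$ of degree at most $D$ with $\|U\|\le1$. A randomized procedure* DECODE *returns a list of phase products in time $C(k,D,\beta)(dq)^{\operatorname{poly}(kD/\beta)}$. For each $\theta\in\mathcal P$ with $|\langle\psi U,\theta\rangle|\ge\beta$, with probability at least $1/2$ the list contains some $\psi'$ with*
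$$\operatorname{dist}^2(\theta,\psi')\le C_0k^8\beta^{-4}, \tag{2}$$
*where $C_0\ge1$ is an absolute constant.*

The bound (2) does not involve $D$. A poor starting point $\psi$ forces a large degree and costs time, but it costs no accuracy.

## 4. Theoretical assessment

**Assumption 1.** The kernel $\phi$ is nonnegative, even and Lipschitz, with $\int\phi=1$ and $\int t^2\phi(t)\,dt<\infty$.

**Assumption 2.** The coordinates of $X$ are independent and take values in $[q]$. Their laws are arbitrary and unknown.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $B\ge\sigma$ and $\epsilon,\eta\in(0,1/2)$. There is a randomized algorithm which, for every conditional law of $Y$ given $X$, returns a function $h:[q]^d\to\mathbb R$ satisfying*
$$\mathcal S(h)\ge\sup_{g\in\mathcal F_{k,B}}\mathcal S(g)-\epsilon$$
*with probability at least $1-\eta$. Its sample size, its running time and the time to evaluate $h$ are at most*
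$$C(k,\epsilon)\,(dqB/\sigma)^{\operatorname{poly}(k/\epsilon)}\operatorname{polylog}(1/\eta).$$

**Remark 1.** The theorem extends to independent inputs in $[0,1]$ when the competitors $g$ are $\Lambda$-Lipschitz in each coordinate. Rounding the inputs to $q$ equally spaced values preserves group structures and changes $g$ by at most $d\Lambda/q$. So $q=O(1+d\Lambda/(\sigma\epsilon))$ suffices. This covers the network classes of [11] with Lipschitz activations and polynomially bounded weights and width.

For structure identification we need a well-specified model.

**Assumption 3.** We have $Y=f^*(X)+\xi$, where $|f^*|\le B$ and $f^*$ admits a partition $G^*$ with groups of size at most $k$. For known $B,L\ge1$ and $\kappa,\gamma\in(0,1)$:

1. every conditional density $p(\cdot\mid x)$ of $\xi$ is $L$-Lipschitz;
2. $p(0\mid x)-p(t\mid x)\ge\kappa\min\{1,t^2\}$ for all $x$ and $t$;
3. $\mathcal R(f^*)-\mathcal R(f)\ge\gamma$ whenever $f$ admits a partition obtained by splitting one group of $G^*$ in two.

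Condition 2 is a uniform version of uniqueness of the global mode, and it permits any number of other local modes. Condition 3 quantifies the risk gap considered in [11, Theorem 4.2].

**Theorem 4.2.** *Let Assumptions 2 and 3 hold, and let $\epsilon,\eta\in(0,1/2)$. There is an algorithm returning $h$ and $\hat G$ such that, with probability at least $1-\eta$,*
$$\hat G=G^*\qquad\text{and}\qquad\mathbb E\min\{1,(h(X)-f^*(X))^2\}\le\epsilon .$$
*For fixed $k,L,\kappa,\gamma,\epsilon$, its sample size and running time are polynomial in $d$, $q$, $B$ and $\log(1/\eta)$. The same holds for independent inputs in $[0,1]$, with $1+\Lambda$ in place of $q$, if $f^*$ is $\Lambda$-Lipschitz in each coordinate.*

In the noisy $s$-sparse parity problem, $X$ is uniform on $\{0,1\}^d$. Its label is $\sum_{j\in T}X_j \bmod 2$, flipped independently with probability $1/10$. The task is to find the set $T$, which has size $s$.

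**Theorem 4.3.** *Let $t\ge1$ be an integer and $w=\lceil3\sqrt t\rceil+1$. Suppose an algorithm has the score guarantee of Theorem 4.1 for the triangular kernel, with $q=2$, $\sigma=1/2$, $B=t$ and $\epsilon=1/(8w)$. Then one call to it and polynomially many evaluations of its output solve noisy $kt$-sparse parity.*

**Remark 2.** Here $kt$ has order $k/\epsilon^2$. The known algorithms for noisy $s$-sparse parity take time $d^{\Omega(s)}$ for fixed $s$ [21]. If that is necessary, the exponent in Theorem 4.1 must be $\Omega(k/\epsilon^2)$.

## 5. Optimization

Rescale so that $\sigma=1$, and let $X$ be uniform. Fix a maximizer $g$ of $\mathcal S$ over the compact set $\mathcal F_{k,B}$. We aim at error $3\epsilon$, so we may assume $\mathcal S(g)>2\epsilon$.

### 5.1. Frequencies

If $\phi(t)>\epsilon$, the Lipschitz property gives $\int y^2\phi(y)\,dy\ge c\,t^2\epsilon^2$. So $\phi\le\epsilon$ outside $[-r,r]$ for some $r=O(1/\epsilon)$. Put $\ell=13d(B+r)$ and $\omega=2\pi/\ell$.

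Extend $\phi$ periodically from $[-\ell/2,\ell/2]$ and convolve it with the Jackson kernel. By Jackson's theorem, this gives a polynomial $\sum_{n=0}^Na_n\cos(n\omega t)$ within $\epsilon$ of $\phi$ on that interval, with $N=O(\ell/\epsilon)$ and $|a_n|\le2/\ell$. Thus $N\omega$ and $a=\sum_n|a_n|$ are both $O(1/\epsilon)$. Define
$$\Phi_n(x)=\mathbb E\big[e^{in\omega Y}\mathbf 1\{|Y|\le B+r\}\mid X=x\big],\qquad\theta_n=e^{in\omega g}.$$
Considering separately $|Y|\le B+r$ and $|Y|>B+r$, we get
$$\Big|\mathcal S(f)-\sum_{n=0}^Na_n\operatorname{Re}\langle\Phi_n,e^{in\omega f}\rangle\Big|\le\epsilon\qquad\text{whenever }|f|\le B. \tag{3}$$
Also $\operatorname{dist}^2(\theta_1,1)\le d(2B\omega)^2\le1$.

**Lemma 5.1.** *There are $\alpha\ge c\epsilon^3$ and $b=O(\epsilon^{-3})$, not depending on the data law, with the following property. Call $n\in[N]$ good if $n=1$ or $|\langle\Phi_n,\theta_n\rangle|\ge\alpha$. Then every $n\in\{2,\dots,N\}$ is a sum of at most $b$ good indices smaller than $n$.*

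*Proof.* Let $Z=Y-g(X)$. Since $\mathcal S(g)>2\epsilon$, we have $\mathbb P(|Z|\le r)\ge\epsilon/\|\phi\|_\infty$. So some subinterval of $[-r,r]$, of length at most $1/(N\omega)$ and with centre $t_0$, contains $Z$ with probability at least $\mu=c\epsilon^3$. On this event $|Y|\le B+r$.

For $1\le M\le N$, the Fejér kernel $\sum_{|n|\le M}(1-\frac{|n|}{M+1})e^{int}$ is nonnegative, and it is at least $M/2$ for $|t|\le1/N$. Evaluate it at $\omega(Z-t_0)$ and integrate over $\{|Y|\le B+r\}$. This gives
$$\mu M/2\le1+2\sum_{n=1}^M|\langle\Phi_n,\theta_n\rangle| .$$
Take $\alpha=\mu/8$, and let $M'\ge1$ be the number of good indices in $[M]$. The right side is at most $3M'+\mu M/4$, so $M'\ge\mu M/12$.

Apply Lemma 7.1 to the good indices together with all integers above $N$. It writes $n-1$ as a sum of at most $\lceil12/\mu\rceil$ good indices. Add the index $1$. ∎

### 5.2. Pursuit

Let $F=\Phi_n-H$, where $H$ is polynomially bounded and can be evaluated. For $\psi\in\mathcal P$, each Fourier coefficient of $\bar\psi F$ is the mean of an observable, polynomially bounded variable. So $\Pi_D(\bar\psi F)$ can be estimated in norm from polynomially many fresh samples.

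Given a list $\mathcal C\subset\mathcal P$, the procedure PURSUIT$(F,\mathcal C,D,\delta)$ repeats the following step. For each $\psi\in\mathcal C$, compute $U_\psi$ of degree at most $D$ within $\delta/4$ of $\Pi_D(\bar\psi F)$. If some $\|U_\psi\|\ge3\delta/4$, *select* one such $\psi$ and add $\psi U_\psi$ to $H$. Otherwise stop.

**Lemma 5.2.** *If the estimates are accurate,* PURSUIT *makes at most $6\|F\|^2/\delta^2$ selections and never increases $\|F\|$. Its final residual $F'$ satisfies*
$$|\langle F',\theta\rangle|\le\delta(1+\|F'\|)$$
*for every $\theta\in\mathcal P$ with $\operatorname{dist}^2(\theta,\psi)\le2D\delta^2$ for some $\psi\in\mathcal C$.*

*Proof.* At a selection, the true projection has norm at least $\delta/2$. By Pythagoras, $\|F\|^2$ falls by at least $\delta^2/4-\delta^2/16$. At the end, $\|\Pi_D(\bar\psi F')\|\le\delta$ for all $\psi\in\mathcal C$. Split $\langle F',\theta\rangle=\langle\bar\psi F',\theta\bar\psi\rangle$ at degree $D$ and use Proposition 1(i). ∎

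### 5.3. The algorithm

Define, in this order,
$$I_0=C_0k^8(4/\alpha)^4,\qquad D_0=\lceil8I_0/\alpha^2\rceil,\qquad I_1=16k^2D_0\ln(768/\alpha^3),$$
$$I_2=80k^3b^2I_1,\qquad D_1=\lceil8I_2/\alpha^2\rceil,\qquad\delta=\frac{\epsilon}{6a+6},\qquad D_2=\lceil I_2/\delta^2\rceil .$$
These numbers and $1/\delta$ are at most $\operatorname{poly}(k/\epsilon)$. Each call of ROUND or DECODE in Algorithm 1 is repeated $\lceil\log_2(100N)\rceil$ times, and all outputs are kept.

**Algorithm 1: Ascent through the frequencies**

Start with $\mathcal C_0=\mathcal C_1=\mathcal L_1=\{1\}$. For $n=2,\dots,N$:

1. Enumerate all sums $n=n_1+\dots+n_t$ with $t\le b$ and $1\le n_i<n$, and all choices $\psi_i\in\mathcal L_{n_i}$. Apply ROUND to $A_j=\prod_i\partial_j\psi_i$. Collect the outputs in $\mathcal C_n$.
2. For each $\psi\in\mathcal C_n$, compute $U$ of degree at most $D_1$ within $\alpha/4$ of $\Pi_{D_1}(\bar\psi\Phi_n)$. Apply DECODE to $\psi$ and $U/2$, with $\beta=\alpha/4$. Collect the outputs in $\mathcal C_n'$.
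3. Let $\mathcal L_n$ consist of the elements selected by PURSUIT$(\Phi_n,\mathcal C_n',D_0,\alpha/4)$.

For sequences of functions indexed by $0\le n\le N$, put
$$[F,F']=\sum_n\frac{|a_n|}{a}\operatorname{Re}\langle F_n,F_n'\rangle,\qquad e(f)=\big(\operatorname{sgn}(a_n)e^{in\omega f}\big)_n .$$
Then $e(f)$ is a unit vector, and the sum in (3) equals $a[\Phi,e(f)]$. Let $\mathcal T$ be a grid in $[-B,B]$ with mesh $\delta/(N\omega)$.

**Algorithm 2: Construction of the predictor**

Start with $H_n=0$ for all $n$, and write $F=\Phi-H$.

1. For each $n$, update $H_n$ by PURSUIT$(F_n,\mathcal C_n,D_2,\delta)$.
2. Let $h(x)$ maximize $\sum_na_n\operatorname{Re}\big(H_n(x)e^{-in\omega t}\big)$ over $t\in\mathcal T$.
3. Estimate $[F,e(h)]$ within $\delta/2$. If the estimate is at least $-\delta$, return $h$. Otherwise replace $H$ by $H-\frac\delta2e(h)$ and go to step 1.

## 6. An example

Let $\tau(t)=\max\{0,1-|t|\}$. For any $f^*\in\mathcal F_{k,B}$, put
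$$m_1=B+2-f^*,\qquad m_2=3B+4-\tfrac73f^*,$$
$$p(t\mid x)=0.4\,\tau(t)+0.3\,\tau(t-m_1(x))+0.3\,\tau(t-m_2(x)).$$
The three bumps do not overlap, so conditions 1 and 2 of Assumption 3 hold with $L=1$ and $\kappa=0.1$. Sixty percent of the responses are outliers. The conditional mean and the conditional median of $Y$ are both constant in $x$, so they carry no information about the structure. Theorem 4.2 still applies whenever the inputs are independent and condition 3 holds. It also applies if $m_1,m_2$ are replaced by arbitrary functions that keep the bumps apart.

## 7. Conclusion

For independent inputs and groups of bounded size, neither nonconcavity nor the number of partitions prevents polynomial-time modal prediction at fixed accuracy. Under fixed margins, the same is true of structure identification. This is a result about complexity: the exponent is large, and $C(k,\epsilon)$ is doubly exponential in $\operatorname{poly}(k/\epsilon)$. We leave open the sharp exponent, dependent inputs, and the question of when the predictor can itself be made additive.

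## Appendix

### A. Basic lemmas

The first lemma is a standard consequence of Mann's theorem [17].

**Lemma 7.1.** *Let $c>0$. Suppose a set of positive integers has at least $cM$ elements in $[M]$ for every $M\ge1$. Then every positive integer is a sum of at most $\lceil1/c\rceil$ of its elements, with repetition allowed.*

For a function $\chi(x_u)$ of modulus one, put
$$R_{u,\chi}F=F-\chi E_u(\bar\chi F).$$
This is an orthogonal projection. Its kernel consists of the functions $\chi(x_u)M(x_{-u})$.

**Lemma 7.2.** *(i) If $j\in u\cap u'$, then*
$$\|F\|\,\|\partial_j\chi-\partial_j\chi'\|\le6\big(\|R_{u,\chi}F\|+\|R_{u',\chi'}F\|\big).$$

*(ii) Given $u$ and a table of $F$, one can compute $\chi$ with $\|R_{u,\chi}F\|\le3\min_{\chi^*}\|R_{u,\chi^*}F\|$, in time polynomial in the size of the table.*

*Proof.* (i) Call the two residual norms $s$ and $s'$, and put $\Gamma=\partial_j\chi-\partial_j\chi'$. The expression $F(x)-\partial_j\chi\cdot F(x^j)$ vanishes for $F$ in the kernel of $R_{u,\chi}$. So its norm is at most $2s$, and likewise for $\chi'$. Hence $\|\Gamma F(x^j)\|\le2(s+s')$.

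The function $|F|$ is within $s$ of a function free of $x_u$, and within $s'$ of one free of $x_{u'}$. So $W=E_{u\cup u'}|F|$ is within $s+s'$ of $|F|$. Since $W$ is independent of $\Gamma$ and $|\Gamma|\le2$,
$$\|\Gamma\|\|F\|\le\|\Gamma W\|+2(s+s')\le6(s+s').$$

(ii) Let $\|F-\chi^*M\|=s$ be the minimum. Compute a best rank-one approximation $F_1=f(x_u)M_1(x_{-u})$ of $F$. Then $\|F-F_1\|\le s$, so $\big\||F_1|-|M|\big\|\le2s$. Let $\chi$ and $\chi_1$ be the phases of $f$ and $M_1$, taken to be $1$ at zeros. Since $F_1=\chi\chi_1|F_1|$, we get $\big\|F-\chi\chi_1|M|\big\|\le3s$. ∎

**Lemma 7.3.** *Fix a partition of $[d]$ into cells and a union of cells $v_0$. Suppose $F_T=0$ whenever $|T\setminus v_0|>D$. Let $(z^i,c_i)$, $i\le m$, be i.i.d., with $z^i$ uniform and $|c_i|^2=2$. Put $\hat F_v(x)=\frac1m\sum_ic_iF(x_v,z^i_{-v})$. Then*
$$\mathbb E\max_v\|\hat F_v-\mathbb E\hat F_v\|^2\le2\cdot4^k3^D\|F\|^2/m,$$
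*where $v$ ranges over unions of at most $2k$ cells that contain $v_0$, and expectations are over the $(z^i,c_i)$.*

*Proof.* For a set $W$ of cells outside $v_0$, let $y_W$ agree with $x$ on $v_0$ and on these cells, and with $z$ elsewhere. Put
$$F^W(x,z)=\sum_{W'\subset W}(-1)^{|W\setminus W'|}F(y_{W'}).$$
By orthogonality, $\mathbb E|F^W|^2=2^{|W|}\sum_T\|F_T\|^2$, where $T$ ranges over sets meeting every cell of $W$. Summing over $W$ gives $\sum_W\mathbb E|F^W|^2\le3^D\|F\|^2$.

Let $Z_W$ be the centred version of $\frac1m\sum_ic_iF^W(\cdot,z^i)$. Then $\mathbb E\|Z_W\|^2\le2\,\mathbb E|F^W|^2/m$. By Möbius inversion, $\hat F_v-\mathbb E\hat F_v$ is a sum of at most $4^k$ of the $Z_W$. Its squared norm is therefore at most $4^k\sum_W\|Z_W\|^2$, for every $v$. ∎

### B. Proof of Proposition 1

Put $\iota_j=\|(1-E_j)\zeta\|^2$. Since $|\partial_j\theta-\partial_j\psi|=|\Delta_j\zeta|$,
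$$\operatorname{dist}^2(\theta,\psi)=2\sum_j\iota_j=2\sum_T|T|\,\|\zeta_T\|^2. \tag{4}$$
This proves (i).

For (ii), let $N(j)$ be the union of the group of $\theta$ and the group of $\psi$ that contain $j$. Each $N(j)$ meets $N(l)$ for fewer than $4k^2$ indices $l$. Greedy colouring gives a set $\mathcal I$ on which the $N(j)$ are pairwise disjoint and
$$\sum_{j\in\mathcal I}\iota_j\ge\operatorname{dist}^2(\theta,\psi)/(8k^2).$$
For $A\subset\mathcal I$, we have $\zeta(x)\overline{\zeta(x^A)}=\prod_{j\in A}\partial_j\zeta$, and the factors are independent. Hence $\|E_A\zeta\|^2=\prod_{j\in A}(1-\iota_j)$.

Include each element of $\mathcal I$ in $A$ independently with probability $1/D$, and take expectations. Then
$$\frac{\beta^2}4\le\Big(1-\frac1D\Big)^D\|\Pi_D\zeta\|^2\le\prod_{j\in\mathcal I}\Big(1-\frac{\iota_j}D\Big)\le\exp\Big(-\frac{\operatorname{dist}^2(\theta,\psi)}{8k^2D}\Big).$$
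This proves (ii). ∎

### C. Proof of Proposition 2

*The procedure.* For $j\ne l$, compute $\hat w_{jl}=\min\{\|\Delta_lA_j\|,\|\Delta_jA_l\|\}$. Start from singleton clusters and scan the pairs in decreasing order of $\hat w$. Merge the clusters of the current pair whenever their union has size at most $k$.

Next draw a uniform $z$. For a final cluster $c=\{j_1,\dots,j_t\}$, let $y^i$ agree with $x$ on $j_1,\dots,j_i$ and with $z$ elsewhere. Return $\psi=\prod_c\psi_c$, where
$$\psi_c(x_c)=\prod_{i=1}^tA_{j_i}(y^i,z_{j_i}).$$

*Separated pairs.* Let $G$ be the partition of $\theta$. Put $s_j=\|A_j-\partial_j\theta\|$, and $s_u=\max_{j\in u}s_j$ for $u\in G$. The number
$$w_{jl}=\|\Delta_l\partial_j\theta\|=\big\|\theta(x)\overline{\theta(x^j)}\,\overline{\theta(x^l)}\,\theta(x^{\{j,l\}})-1\big\|$$
is symmetric in $j,l$ and vanishes across groups of $G$.

Suppose $j,l\in u\in G$ end in different clusters. When this pair was scanned, their two clusters had more than $k$ elements in total. So one of them contained an index outside $u$, as well as one inside. That cluster was formed using an earlier pair $(j',l')$ with $j'\in u$ and $l'\notin u$. Therefore
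$$\hat w_{jl}\le\hat w_{j'l'}\le\|\Delta_{l'}A_{j'}\|\le2s_u,\qquad w_{jl}\le\hat w_{jl}+2s_u\le4s_u .$$

*The error.* Now take norms over $z$ as well. Each pair $(y^i,z_{j_i})$ is uniformly distributed. By telescoping, $\psi_c$ is within $\sum_{i\in c}s_i$ of $\theta(x_c,z_{-c})\overline{\theta(z)}$. For $j\in c\cap u$, changing the coordinates in $u\setminus c$ one at a time gives
$$\|\partial_j\psi-\partial_j\theta\|\le2\sum_{i\in c}s_i+\sum_{l\in u\setminus c}w_{jl}\le2\sum_{i\in c}s_i+4ks_u .$$
Squaring and summing over $j$ gives at most $(8k^2+32k^3)\sum_js_j^2$. ∎

### D. Proof of Proposition 3

Fix $\theta=\prod_{u\in G}\theta_u$ as in the statement. We call the groups of $\psi$ *cells*, and keep the word *group* for members of $G$. For $w\subset[d]$, let $w^+$ be the union of the cells meeting $w$. For a union of cells $v$, let $\psi_v$ be the product of the corresponding factors of $\psi$. Put
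$$\zeta=\theta\bar\psi,\qquad V=U\bar\zeta,\qquad R_u=R_{u,\theta_u},\qquad\nu_u=\sum_{T\cap u\ne\emptyset,\ |T|\le2k^3}\|V_T\|^2 .$$
Then $\psi U=\theta V$, $\|V\|\le1$ and $|\mathbb EV|\ge\beta$. Since the groups are disjoint,
$$\sum_{u\in G}\nu_u\le2k^3. \tag{5}$$
This bound is the reason that (2) is free of $D$.

Call a cell $c$ *heavy* if $\|(1-E_c)U\|^2>\beta^2/(32k)$. By (1), there are at most $32kD/\beta^2$ heavy cells. A set is heavy if it meets a heavy cell, and *light* otherwise. At most $32k^2D/\beta^2$ groups are heavy. Let $\mathcal W$ be the family of unions of at most $2k$ light cells.

**Step 1: local functions that nearly contain the true factors.** For $v\in\mathcal W$, and for heavy groups $u$, define
$$J_v(x_v)=\psi_v(x_v)\,\mathbb E_z\big[\bar\zeta(z)\,U(x_v,z_{-v})\big],$$
$$K_u(x_u)=\mathbb E_z\big[\bar\theta(z)\theta_u(z_u)\,(\psi U)(x_u,z_{-u})\big].$$
Both have norm at most $1$. Since $K_u=\theta_u\,\mathbb E[V\mid x_u]$,
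$$\|K_u\|\ge\beta,\qquad\|R_uK_u\|^2\le\nu_u. \tag{6}$$
We claim that for every $v\in\mathcal W$ and every group $u\subset v$,
$$\|J_v\|\ge3\beta/4,\qquad\|R_uJ_v\|^2\le\nu_u. \tag{7}$$
For the first bound, $\|(1-E_v)U\|\le\beta/4$ by (1). Hence $\|J_v\|\ge|\langle E_vU,\zeta\rangle|\ge3\beta/4$.

For the second, let $v^*$ be the union of the groups meeting $v$, so that $|v^*|\le2k^3$. Substituting $U=\zeta V$ gives
$$J_v(x_v)=\mathbb E_z\big[\theta(x_v,z_{-v})\bar\theta(z)\psi_v(z_v)\,V(x_v,z_{-v})\big].$$
The coefficient of $V$ equals $\theta_u(x_u)$ times a function of modulus one of $(x_{v\setminus u},z_{v^*})$. Averaging over the coordinates of $z$ outside $v^*$ replaces $V$ by $V^*=\sum_{T\subset v^*}V_T$. Applying $R_u$ then replaces $V^*$ by $(1-E_u)V^*$. Jensen's inequality gives $\|R_uJ_v\|^2\le\|(1-E_u)V^*\|^2\le\nu_u$.

**Step 2: a bounded number of guessed bits suffices.** Draw uniform points $z^1,\dots,z^m$. For the analysis, choose random $c_i,c_i^u\in\{\pm1\pm\sqrt{-1}\}$, independently over $i$, with
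$$\mathbb E[c_i\mid z^i]=\bar\zeta(z^i),\qquad\mathbb E[c_i^u\mid z^i]=\bar\theta(z^i)\theta_u(z^i_u).$$
This is possible by rounding real and imaginary parts separately. Then
$$\hat J_v=\frac{\psi_v}m\sum_ic_iU(x_v,z^i_{-v}),\qquad\hat K_u=\frac1m\sum_ic_i^u\,(\psi U)(x_u,z^i_{-u})$$
are unbiased for $J_v$ and $K_u$. We show that
$$\max_{v\in\mathcal W}\|\hat J_v-J_v\|^2+\sum_{u\text{ light}}\ \max_{u\subset v\in\mathcal W}\|R_u(\hat J_v-J_v)\|^2+\sum_{u\text{ heavy}}\|\hat K_u-K_u\|^2 \tag{8}$$
has expectation at most $C(k,D,\beta)/m$. The first term is covered by Lemma 7.3 with $F=U$ and $v_0=\emptyset$. Each summand of the last term has expectation at most $2/m$.

For the middle term, apply Lemma 7.3 with $v_0=u^+$ and $F=\bar\psi R_u(\psi U)$. The operator $U\mapsto\bar\psi R_u(\psi U)$ acts only on the coordinates in $u^+$. So $F$ satisfies the degree condition, and $R_u\hat J_v=\psi_v\hat F_v$. It remains to bound $\sum_u\|R_u(\psi U)\|^2$ independently of $d$ and $q$.

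We have $\|R_u(\psi U)\|=\|(1-E_u)(\bar\zeta U)\|$. Write $U=E_{u^+}U+(1-E_{u^+})U$. The function $|(1-E_u)\bar\zeta|$ depends only on $x_{u^+}$, so it is independent of $E_{u^+}U$. Consequently
$$\|R_u(\psi U)\|\le\|(1-E_u)\zeta\|+\|(1-E_{u^+})U\| .$$
Each index lies in at most $k$ of the sets $u^+$. By (1) and (4),
$$\sum_u\|R_u(\psi U)\|^2\le\operatorname{dist}^2(\theta,\psi)+2kD .$$
Since $\|\Pi_D\zeta\|\ge|\langle U,\zeta\rangle|\ge\beta$, Proposition 1(ii) bounds the right side in terms of $k,D,\beta$.

Choose $m=m(k,D,\beta)$ so that (8) is at most $\beta^2/16$ with probability at least $3/4$, and work on this event. Put $e_u=\max_{u\subset v\in\mathcal W}\|R_u\hat J_v\|$ for light groups, and $e_u=\|R_u\hat K_u\|$ for heavy groups. By (5)–(7),
$$\|\hat J_v\|,\ \|\hat K_u\|\in[\beta/2,2],\qquad\sum_{u\in G}e_u^2\le5k^3. \tag{9}$$

**Step 3: the procedure.** DECODE computes the heavy cells and draws the $z^i$. It enumerates all families of at most $32k^2D/\beta^2$ disjoint sets of size at most $k$ that cover the heavy cells. These are its guesses for the heavy groups. It also enumerates all values of the $c_i$ and $c_i^u$. For each guess it proceeds as follows.

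1. For a guessed heavy group $u$, obtain $\chi_u$ from $\hat K_u$ by Lemma 7.2(ii). Set $A_j=\partial_j\chi_u$ for $j\in u$.
2. For each nonempty light set $w$ of size at most $k$, obtain $\chi_w(x_w)$ from $\hat J_{w^+}$ in the same way. Put
$$\operatorname{cost}(w)=\max_{w\subset v\in\mathcal W}\|R_{w,\chi_w}\hat J_v\| .$$
3. For each remaining $j$, take such a set $w\ni j$ of least cost, and set $A_j=\partial_j\chi_w$.
4. Add the output of ROUND to the list.

The running time is as stated.

**Step 4: accuracy for the correct guess.** For every group $u$ and every $j\in u$, both parts of Lemma 7.2 and (9) give
$$\|\partial_j\chi_u-\partial_j\theta\|\le\frac{12}\beta(e_u+3e_u)=\frac{48e_u}\beta. \tag{10}$$
This handles the heavy groups.

Let $u$ be light and $u\subset v\in\mathcal W$. Write $\hat J_v=\theta_uM+R_u\hat J_v$, where $M$ is free of $x_u$ and $\|M\|\le2$. Then
$$\|R_{u,\chi_u}\hat J_v\|\le2\|(1-E_u)(\theta_u\bar\chi_u)\|+e_u\le C\sqrt k\,e_u/\beta,$$
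by (1), (4) and (10). So the set $w$ chosen for $j\in u$ has $\operatorname{cost}(w)\le\operatorname{cost}(u)\le C\sqrt k\,e_u/\beta$.

The set $v=u^+\cup w^+$ lies in $\mathcal W$. Lemma 7.2(i), applied to $\hat J_v$, gives
$$\|A_j-\partial_j\theta\|\le\frac{12}\beta\big(e_u+\operatorname{cost}(w)\big)\le C\sqrt k\,e_u/\beta^2 .$$
By (9), $\sum_j\|A_j-\partial_j\theta\|^2\le Ck^5\beta^{-4}$. Proposition 2 and Markov's inequality give (2) with conditional probability at least $3/4$. The total probability is at least $9/16$. ∎

### E. Proofs of Theorems 4.1–4.3

**Proof of Theorem 4.1.** We first work in the setting of Section 5 and assume that all estimates have their stated accuracy.

*Algorithm 1.* We prove two statements by induction on $n$.

(a) Some $\psi\in\mathcal C_n$ has $\operatorname{dist}^2(\theta_n,\psi)\le I_2$.

(b) If $n$ is good, some $\psi\in\mathcal L_n$ has $\operatorname{dist}^2(\theta_n,\psi)\le I_1$.

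They hold for $n=0,1$. For $n\ge2$, Lemma 5.1 writes $n=\sum_in_i$ with at most $b$ smaller good indices. Choose $\psi_i\in\mathcal L_{n_i}$ by (b). Since $\theta_n=\prod_i\theta_{n_i}$ and all factors have modulus one,
$$\sum_j\Big\|\prod_i\partial_j\psi_i-\partial_j\theta_n\Big\|^2\le b^2I_1 .$$
By Proposition 2, each repetition of ROUND gives (a) with probability at least $1/2$.

Now let $n$ be good, and take $\psi$ from (a). By Proposition 1(i), the part of $\theta_n\bar\psi$ above degree $D_1$ has norm at most $\alpha/4$. So the function $U$ in step 2 satisfies $|\langle\psi U,\theta_n\rangle|\ge\alpha/2$ and $\|U\|\le2$. By Proposition 3, each repetition of DECODE puts into $\mathcal C_n'$ an element within squared distance $I_0$ of $\theta_n$, with probability at least $1/2$.

By Lemma 5.2, step 3 then yields
$$\Phi_n=F'+\sum_l\psi_lU_l,\qquad|\langle F',\theta_n\rangle|\le\alpha/2 .$$
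The sum has at most $96/\alpha^2$ terms, with $\psi_l\in\mathcal L_n$, $\|U_l\|\le2$ and $U_l$ of degree at most $D_0$. Since $|\langle\Phi_n,\theta_n\rangle|\ge\alpha$, some $l$ has
$$\|\Pi_{D_0}(\theta_n\bar\psi_l)\|\ge\alpha^3/384 .$$
Proposition 1(ii) gives (b). With the repetitions, the induction fails with probability at most $0.02$.

*Algorithm 2.* Initially $[F,F]\le1$, and step 1 never increases this quantity. An update in step 3 occurs only if $[F,e(h)]<-\delta/2$. It then lowers $[F,F]$ by at least $\delta^2/4$. So there are at most $4/\delta^2$ such updates.

At termination, $[F,e(h)]\ge-3\delta/2$. By (a), Lemma 5.2 and Cauchy–Schwarz, $|[F,e(g)]|\le2\delta$. Let $\tilde g$ be $g$ rounded to $\mathcal T$. Then $[H,e(h)]\ge[H,e(\tilde g)]$ by the choice of $h$. Also $[H,e(\tilde g)]\ge[H,e(g)]-2\delta$, because $[H,H]\le4$. Combining these bounds,
$$[\Phi,e(h)]\ge[\Phi,e(g)]-6\delta .$$
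By (3), $\mathcal S(h)\ge\mathcal S(g)-3\epsilon$.

*Resources.* We have $|\mathcal L_n|\le96/\alpha^2$ for every $n$, good or not. So $|\mathcal C_n|$ and $|\mathcal C_n'|$ obey the bound of the theorem. In Algorithm 2, $\|F_n\|\le1+2/\delta$ throughout, which bounds the number of selections. Each $H_n$ is therefore a sum of boundedly many polynomially bounded terms, and it is evaluated by replaying the updates. By Hoeffding's inequality, polynomially many fresh samples make all estimates accurate with probability $0.99$. We halt and return $0$ if the time bound is exceeded. The success probability is at least $0.97$.

*General product designs.* Suppose first that the marginal distribution functions $\mathsf F_j$ are known. Let $q'=\lceil dq/\epsilon\rceil$. With independent uniform $t_j\in(0,1)$, fresh for each sample, put
$$X_j'=\big\lceil q'\big((1-t_j)\mathsf F_j(X_j-1)+t_j\mathsf F_j(X_j)\big)\big\rceil ,$$
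reading $0$ as $1$. Then $X'$ is uniform on $[q']^d$. Each $X_j'$ determines $X_j$, except at no more than $q$ of its values. Decoding coordinatewise preserves group structures, so the optimal score for $(X',Y)$ is at least the original optimum minus $O(\epsilon)$.

For unknown marginals, use the empirical ones from a separate sample. Let $n_0$ be the sample bound for the uniform case. Polynomially many samples make the product of the empirical marginals $\min\{\epsilon,1/(100n_0)\}$-close to the true design in total variation, with probability $0.99$. Keep the conditional law of $Y$ and couple the two designs. All $n_0$ samples then agree with probability at least $0.99$, and all scores agree up to $O(\epsilon)$.

The resulting predictor depends on $(t_j)$, and its mean score is within $O(\epsilon)$ of the optimum. Scores lie in $[0,\|\phi\|_\infty]$. So a random fixed choice of $(t_j)$ loses at most a further $\epsilon$, with probability at least $c\epsilon$. Repeat the whole procedure $O(\epsilon^{-1}\log(1/\eta))$ times and return the predictor with the best score on a validation sample. Rescaling $\epsilon$ completes the proof. ∎

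**Proof of Theorem 4.2.** Write $\|F\|_0=(\mathbb E\min\{1,F^2\})^{1/2}$, which satisfies the triangle inequality. Use the triangular kernel. Condition 1 gives $|\mathcal R^\sigma(f)-\mathcal R(f)|\le L\sigma$ for every $f$. Apply Theorem 4.1, or Remark 1, with accuracy $\sigma^2$. By condition 2,
$$\kappa\|h-f^*\|_0^2\le\mathcal R(f^*)-\mathcal R(h)\le(2L+1)\sigma .$$
Put $w_0=\gamma/(Lk^2)$. Choose $\sigma$, depending only on the fixed parameters, so that $\|h-f^*\|_0\le\min\{\sqrt\epsilon,w_0/16\}$.

We use the pairwise scores $w_{jl}(f)=\|\Delta_j\Delta_lf\|_0$, as in [4]. For $f^*$ they vanish across groups. Consider a split of a group into $v$ and $v'$. For each fixed $x'$, the function $f^*-\Delta_v\Delta_{v'}f^*$ admits the split partition. An $L$-Lipschitz density is at most $\sqrt L\le L$, so $\mathcal R(f^*)-\mathcal R(f)\le L\|f-f^*\|_0$ for every $f$. Apply condition 3, average over $x'$, and telescope over the coordinates:
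$$\gamma\le L\|\Delta_v\Delta_{v'}f^*\|_0\le L\sum_{j\in v,\ l\in v'}w_{jl}(f^*).$$
Thus every split is crossed by a pair with $w_{jl}(f^*)\ge w_0$.

We also have $|w_{jl}(h)-w_{jl}(f^*)|\le4\|h-f^*\|_0\le w_0/4$. Estimate each $w_{jl}(h)$ within $w_0/8$ by exchanging coordinates between fresh inputs. Join $j$ and $l$ when the estimate exceeds $w_0/2$. The connected components of this graph are the groups of $G^*$. ∎

**Proof of Theorem 4.3.** Split $T$ into $t$ groups of size $k$. Let $g$ be the integer sum of their parities. Then $g\in\mathcal F_{k,t}$, the variable $g(X)$ is binomial with parameters $(t,1/2)$, and $g \bmod 2$ is the hidden parity.

Fix $2w$ consecutive integers that include all integers within $3\sqrt t$ of $t/2$. Given a labelled example, draw $Y$ uniformly from the $w$ of them whose parity equals the label. By Chebyshev's inequality,
$$\mathcal S(g)=\mathbb P(Y=g(X))\ge\frac{35}{36}\cdot\frac9{10}\cdot\frac1w=\frac7{8w}.$$
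So the output satisfies $\mathcal S(h)\ge3/(4w)$.

Let $\pi(x)$ be the parity of the integer nearest to $h(x)$. Since $\sigma=1/2$, the score $\mathcal S(h)$ is at most $1/w$ times the probability that $\pi(X)$ equals the label. That probability is therefore at least $3/4$, and $\pi$ differs from the hidden parity on at most $3/16$ of the cube.

Flipping coordinate $j$ of a random input changes $\pi$ with probability at least $5/8$ if $j\in T$, and at most $3/8$ otherwise. Estimating these $d$ probabilities recovers $T$. ∎
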